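# Convolutional Residual Networks beyond First-Order Smoothness: Sharp Approximation Rates under a Curvature Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks are piecewise linear, and their Sobolev approximation theory has concentrated on function values and first derivatives. We show that convolutional residual networks (ConvResNets) can also control the variation of the gradient, at no cost in the rate. With $M$ blocks of $L$ layers, $J$ channels and parameters in $[-1,1]$, they approximate $W^{\alpha,p}$ functions of $D$ variables in $W^{s,p}$ with error $O(((MLJ)^2\log J)^{-(\alpha-s)/D})$ for every $0\le s<1+1/p$. Both the rate and the threshold $1+1/p$ are sharp. The Hessian of the same network is a measure whose total variation converges to that of the target. We extend the rate to $d$-dimensional manifolds and their tubular neighborhoods, with $d$ in place of $D$.

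## 1 Introduction

The accuracy of a neural network says little about its regularity. A Lipschitz bound limits the size of the gradient, but still allows the gradient to oscillate rapidly. This second-order behavior has been linked to adversarial robustness (Moosavi-Dezfooli et al., 2019) and proposed as a measure of model complexity (Aziznejad et al., 2023).

Liu et al. (2022) gave a first-order theory for ConvResNets. Their networks have $O(\widetilde M)$ blocks of logarithmic depth, $O(\widetilde J)$ channels and polynomially growing weights. They approximate the unit ball of $W^{\alpha,p}((0,1)^D)$ in $W^{s,p}$ with error $O((\widetilde M\widetilde J)^{-(\alpha-s)/D})$ for $0\le s\le1$. A manifold version covers $p=\infty$ and $s\in\{0,1\}$. That theory stops at $s=1$ because a ReLU network has no second weak derivative.

A ReLU network does have a Hessian in the sense of measures. Its mass, the Hessian–Schatten total variation (HTV), adds up all jumps of the gradient. We ask whether a network of optimal size can keep this mass at the level of the target, and converge in norms of order greater than one. Both turn out to be possible.

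**Theorem 1 (informal).** *Let $\alpha\ge2$ be an integer and $1\le p\le\infty$. Let $0\le s\le1$ or $1<s<1+1/p$. Consider ConvResNets with $O(\widetilde M)$ blocks of $L$ layers, $O(\widetilde J)$ channels and parameters in $[-1,1]$, and put $n=(\widetilde ML\widetilde J)^2\log_2\widetilde J$.*

- *(Euclidean) Each $f$ in the unit ball of $W^{\alpha,p}((0,1)^D)$ has an approximant $\widetilde f$ with*
$$\|\widetilde f-f\|_{W^{s,p}}\le \mathsf{const}\cdot n^{-\frac{\alpha-s}{D}},\qquad |\mathrm{HTV}(\widetilde f)-\mathrm{HTV}(f)|\le\mathsf{const}\cdot n^{-\frac{\alpha-2}{D}}.$$
- *(Manifold) On a compact $d$-dimensional manifold, the first bound holds with $d$ in place of $D$. Both bounds hold with $d$ in place of $D$ on a tube of fixed radius, for the extension of $f$ that is constant in normal directions.*

For $s\le1$ this doubles the exponent of Liu et al. (2022), already with one layer per block and bounded weights. The main contributions are the range $s>1$ and the second-order estimate. They show that a curvature budget above $\mathrm{HTV}(f)$ does not affect the rate, whereas a budget below it rules out approximation altogether.

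**Related work.** For function values, bit extraction (Bartlett et al., 1998) led to the fast rates of Yarotsky (2018), Shen et al. (2022), Siegel (2023) and Yang (2024). Nagler (2026) obtained the exact uniform rate $(T^2J^2\log J)^{-\alpha/D}$ on Hölder balls for fully connected networks of depth $T$, width $J$ and bounded parameters. Our case $s=0$, $p=\infty$ is the ConvResNet form of that result.

For derivatives, Gühring et al. (2020) treated $0\le s\le1$. Hon and Yang (2022) and Yang, Yang and Xiang (2023) reached the first-order error $(TJ)^{-2(\alpha-1)/D}$ with depth $O(T\log T)$ and width $O(J\log J)$. Li and Yang (2026) studied $W^{1,p}$ errors under a path norm constraint. Results in higher norms use smoother activations (Yang, Wu, Yang and Xiang, 2023; Yang and He, 2025). The threshold $1+1/p$ is familiar for piecewise linear finite elements, whose rates saturate at $\alpha=2$. We know of no earlier optimal width–depth rate for ReLU networks with $s>1$.

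The closest second-order results are those of Ambrosio, Aziznejad, Brena and Unser (2024) in the plane and Ambrosio, Brena and Conti (2023) in all dimensions. They prove that piecewise linear functions can approximate a target with convergence of the HTV, using triangulations aligned with the eigenvectors of its Hessian. Their density theorems give no rate or network size. We also adapt the creases to the Hessian, but join the local pieces by a penalized maximum, which a small network can evaluate exactly.

For ConvResNets, Oono and Suzuki (2019) and Liu et al. (2021) proved bounds on function values, the latter on manifolds. Cloninger and Klock (2021) studied uniform approximation of functions that factor through the projection onto a manifold.

**Notations.** We write $\sigma(t)=\max(t,0)$ and $\|A\|_*$ for the nuclear norm. A symmetric matrix has the spectral decomposition $A=A_+-A_-$, so that $\|A\|_*=\operatorname{tr}A+2\operatorname{tr}A_-$. Balls $B_r(c)$ are open. CPwL means continuous and piecewise linear, with locally finitely many polyhedral pieces.

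## 2 Preliminary

### 2.1 Sobolev Functions

Spaces of integer order carry their usual norms.

**Definition 1 (Fractional orders).** For $0<\theta<1$ let
$$[u]_{\theta,p}=\Big(\int_\Omega\int_\Omega\frac{|u(x)-u(y)|^p}{|x-y|^{D+\theta p}}\,dx\,dy\Big)^{1/p},$$
with the Hölder seminorm when $p=\infty$. Set $\|u\|_{W^{\theta,p}}=\|u\|_{L^p}+[u]_{\theta,p}$ and $\|u\|_{W^{1+\theta,p}}=\|u\|_{W^{1,p}}+[\nabla u]_{\theta,p}$. An order $s$ is *admissible* if $0\le s\le1$ or $1<s<1+1/p$.

**Definition 2 (Hessian–Schatten total variation).** If the distributional Hessian $\nabla^2u$ is a measure, $\mathrm{HTV}(u;E)$ is its total variation on $E$ with respect to the nuclear norm.

For $u\in W^{2,1}$ this equals $\int_E\|\nabla^2u\|_*$. For open $E$ it is the supremum of $\int u\sum_{i,j}\partial_i\partial_j\Phi_{ij}$ over smooth matrix fields $\Phi$, compactly supported in $E$, of operator norm at most one. It is therefore lower semicontinuous under $L^1$ convergence.

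The Hessian of a CPwL function is carried by its facets. On a facet with unit normal $\mathbf n$ it has density $j\,\mathbf n\mathbf n^\top$, where $j$ is the jump of the normal derivative. Hence
$$\mathrm{HTV}(u;E)=|\Delta u|(E)\qquad\text{for CPwL }u.\tag{1}$$

**Definition 3 (Sobolev spaces on a manifold).** Fix a finite atlas $\varphi_i:U_i\to(0,1)^d$ of $\mathcal M$ and a subordinate smooth partition of unity $\{\rho_i\}$. With extension by zero, put
$$\|f\|_{W^{s,p}(\mathcal M)}=\sum_i\|(f\rho_i)\circ\varphi_i^{-1}\|_{W^{s,p}((0,1)^d)}.$$

### 2.2 Convolutional Residual Networks

We use the architecture of Liu et al. (2022). A layer maps $Z\in\mathbb R^{D\times C}$ to $\sigma(\mathcal W*Z+B)$, where
$$(\mathcal W*Z)_{i,j}=\sum_{k,l}\mathcal W_{j,k,l}Z_{i+k-1,l}$$
and rows beyond the $D$-th are zero. A residual block adds to its input the output of a composition of layers. The network places $x\in\mathbb R^D$ in the first channel and zeros in the others, applies $M$ blocks, and ends with an affine map to $\mathbb R$.

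The class $\mathcal C(M,L,J,K,\kappa_1,\kappa_2)$ consists of such networks with at most $L$ layers per block, at most $J$ channels and filter size at most $K$. Parameters are bounded by $\kappa_1$ in the blocks and by $\kappa_2$ in the output map.

## 3 Approximation in Euclidean Space

**Assumption 1.** $\alpha\ge2$ is an integer, $1\le p\le\infty$, and $\|f\|_{W^{\alpha,p}((0,1)^D)}\le1$.

Throughout, $\bar s\in[1,2)$ is fixed, $\widetilde M,L\ge1$ and $\widetilde J,K\ge2$ are arbitrary integers, and
$$n=(\widetilde ML\widetilde J)^2\log_2\widetilde J.$$

**Theorem 2.** *There are $M=O(\widetilde M)$ and $J=O(\widetilde J)$ such that every $f$ satisfying Assumption 1 has an approximant $\widetilde f\in\mathcal C(M,L,J,K,1,1)$ with both of the following properties.*

*(i) For every admissible $s\le\bar s$,*
$$\|\widetilde f-f\|_{W^{s,p}((0,1)^D)}\le C_s\,n^{-\frac{\alpha-s}{D}}.$$

*(ii) For every open convex $E\subset(0,1)^D$,*
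$$\Big|\mathrm{HTV}(\widetilde f;E)-\int_E\|\nabla^2f\|_*\Big|\le C\,n^{-\frac{\alpha-2}{D}}.$$
*For $\alpha=2$, the left side still tends to zero as $n\to\infty$ for each fixed $f$.*

*The constants depend only on $D,\alpha,p,\bar s$, and $C_s$ also on $s$.*

When $p>1$ we may take $\bar s=1+1/p$, so one network serves all admissible orders. For example, $p=2$ gives convergence in every $H^s$ with $s<3/2$. Part (ii) identifies the exact curvature budget that approximation requires.

**Corollary 1.** *Let $f$ satisfy Assumption 1, and consider the constraint $\mathrm{HTV}(\,\cdot\,;(0,1)^D)\le R$.*

- *If $R>\mathrm{HTV}(f;(0,1)^D)$, the networks of Theorem 2 satisfy the constraint for all large $n$.*
- *If $R<\mathrm{HTV}(f;(0,1)^D)$, no sequence of networks satisfying it converges to $f$ in $L^1$, whatever their sizes.*

*Proof.* Use Theorem 2(ii) for the first claim and lower semicontinuity for the second. ∎

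**Optimality.** Neither the rate nor the range of orders in (i) can be improved (see Appendix C).

**Theorem 3.** *(a) For admissible $s$ there is $c=c(D,\alpha,p,s)>0$ such that, for all $M,L,K\ge1$, $J\ge2$ and $\kappa\ge1$,*
$$\sup_f\ \inf_{g\in\mathcal C(M,L,J,K,\kappa,\kappa)}\|g-f\|_{W^{s,p}}\ge c\big((MLJ)^2\log_2(J\kappa)\big)^{-\frac{\alpha-s}{D}},$$
*where $f$ ranges over Assumption 1.*

*(b) If $s\in(1,2]$ is not admissible, every ReLU network in $W^{s,p}((0,1)^D)$ is affine on the cube.*

Thus the rate is exact, including its logarithm, even if the weights may grow polynomially in $J$. We do not claim that the exponent of the remainder in Theorem 2(ii) is optimal.

## 4 Approximation on Manifold

**Assumption 2.** $\mathcal M\subset[-B,B]^D$ is a smooth compact $d$-dimensional submanifold without boundary, of reach $\tau>0$. Moreover $\alpha\ge2$ is an integer, $1\le p\le\infty$, and $\|f\|_{W^{\alpha,p}(\mathcal M)}\le1$.

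Each point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point $\Pi(x)\in\mathcal M$. On that neighborhood $\Pi$ is a smooth submersion.

We take the atlas constructed by Liu et al. (2022). Fix $r<\tau/4$ and finitely many $c_i\in\mathcal M$ such that the sets $\widetilde U_i=\mathcal M\cap B_{r/2}(c_i)$ cover $\mathcal M$. Choose $\rho_i$ supported in $\widetilde U_i$. Put $U_i=\mathcal M\cap B_r(c_i)$ and
$$\varphi_i(x)=\tfrac1{2r}V_i^\top(x-c_i)+\tfrac12\mathbf 1,$$
where the columns of $V_i$ are an orthonormal basis of the tangent space at $c_i$. Each $\varphi_i$ is a diffeomorphism of $U_i$ onto an open subset of $(0,1)^d$.

**Theorem 4.** *There are $M=O(\widetilde M+D/L)$ and $J=O(\widetilde J)$ such that every $f$ satisfying Assumption 2 has an approximant $\widetilde f\in\mathcal C(M,L,J,K,1,1)$ with*
$$\|\widetilde f-f\|_{W^{s,p}(\mathcal M)}\le C_s\,n^{-\frac{\alpha-s}{d}}\qquad\text{for every admissible }s\le\bar s.$$
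*The constants depend on $d,\alpha,p,\bar s,B,r$ and on the atlas and partition of unity written in $d$-dimensional coordinates, but not otherwise on $D$. The lower bound of Theorem 3(a) holds on $\mathcal M$ with exponent $(\alpha-s)/d$ and a constant that may also depend on $\mathcal M$ and the atlas.*

Besides the faster rate and the wider range of $(s,p)$, this removes the factor $D$ from the number of channels in Liu et al. (2022).

**Perturbations off the manifold.** An intrinsic norm does not describe a network at perturbed inputs that leave $\mathcal M$. The next theorem controls it on a full neighborhood, still at the intrinsic rate.

**Theorem 5.** *Fix $0<\varrho<\tau$ and let $\mathcal T=\{x:\operatorname{dist}(x,\mathcal M)<\varrho\}$. There are $M=O(\widetilde M)$ and $J=O(\widetilde J)$ such that every $f$ satisfying Assumption 2 has an approximant $\widetilde f\in\mathcal C(M,L,J,K,1,1)$ with*
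$$\|\widetilde f-f\circ\Pi\|_{W^{s,p}(\mathcal T)}\le C_s\,n^{-\frac{\alpha-s}{d}},\qquad |\mathrm{HTV}(\widetilde f;\mathcal T)-\mathrm{HTV}(f\circ\Pi;\mathcal T)|\le C\,n^{-\frac{\alpha-2}{d}}$$
*for every admissible $s\le\bar s$. Here the constants may also depend on $\mathcal M$, $D$ and $\varrho$.*

For $p=\infty$, any normal perturbation of length less than $\varrho$ therefore changes the output by only $O(n^{-\alpha/d})$.

## 5 Proof Sketch

The complete arguments are in Appendices B and D.

### 5.1 Proof Sketch of Theorem 2

**Step 1: A smooth surrogate.** We replace $f$ by a $C^3$ spline $F$ described by $O(n)$ bits, using multiscale quantization as in Siegel (2023). A network of the allowed size can store these bits and evaluate $F$ at grid points to any polynomial precision.

**Step 2: Folding.** On each cell of a much finer grid, we write the quadratic part of $F$ as a difference of two sums of squares. Each square is replaced by its piecewise linear interpolant, and the cells are joined by a penalized maximum. By (1), the HTV is the signed mass of the Laplacian plus twice its negative mass. The signed mass is a boundary flux, and a maximum creates no negative mass. So the creases formed between cells never have to be located.

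**Step 3: Network implementation.** The folded function is computed exactly. The decoder's output is locally constant wherever it affects the result, so its oscillations add no curvature.

**Step 4: Error estimation.** The folding error has a very small gradient of bounded variation. This makes it negligible in every admissible norm, and only the spline error remains.

### 5.2 Proof Sketch of Theorems 4 and 5

For Theorem 4 we fold in each chart and select charts by an exact gate. For Theorem 5 we first assemble the $d$-dimensional splines into one smooth function on $\mathbb R^D$, and then fold once in the ambient space. The number of stored bits is governed by $d$ in both cases.

## 6 Conclusion

ConvResNets attain the optimal approximation rate in the whole range of Sobolev orders that the ReLU permits, while their total curvature converges to that of the target. These are existence results and do not address training. The constants in Theorems 2 and 5 may grow quickly with $D$. We also leave open whether the optimal rate survives at the critical budget $R=\mathrm{HTV}(f)$.

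# Appendix

## A Multi-Layer Perceptrons and Their Realization by ConvResNets

In the upper bound proofs we put $T=\widetilde ML$ and write $J$ for $\widetilde J$. Let
$$\nu=TJ,\qquad\lambda=1+\log_JT.$$
Then $J^\lambda=\nu$, $\lambda^3=O(T)$ and $\nu^2\le n\le\nu^3$. A quantity is *polynomially bounded* if its size is $\nu^{O(1)}$. Implied constants never depend on $T$, $J$ or $f$.

A multi-layer perceptron (MLP) of depth $t$ is a map $A_t\circ\sigma\circ\cdots\circ\sigma\circ A_0$ with affine $A_i$. Let $\kappa_i$ be the maximum of $1$ and the absolute values of the parameters of $A_i$. The *gain* of the MLP is $\prod_i\kappa_i$.

**Definition 4.** A map with boundedly many inputs and outputs is *affordable* if it is the restriction of an MLP of depth $O(T)$, width $O(J)$ and gain $J^{O(T)}$.

Values can be carried through a layer by $y=\sigma(y)-\sigma(-y)$. Affordability is thus preserved by boundedly many compositions, concatenations, maxima, minima and affine combinations with coefficients of size $J^{O(T)}$. On polynomially bounded real inputs, the underlying MLP has outputs of size $J^{O(T)}$.

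The next two lemmas use standard rescaling and simulation arguments; compare Ou et al. (2024) and Oono and Suzuki (2019).

**Lemma 1.** *An MLP with boundedly many outputs, depth $t$, width $O(J)$ and gain $\Gamma$ equals an MLP of depth $t+O(1+\log_J\Gamma)$, width $O(J)$ and parameters in $[-1,1]$.*

*Proof.* Divide the matrix of $A_i$ by $\kappa_i$ and its bias by $\kappa_0\cdots\kappa_i$. By homogeneity, this divides the output by $\Gamma$. A layer with $J$ copies of each of $\sigma(\pm y)$ multiplies $y$ by $J$ using weights $\pm1$. Append $\lceil\log_J\Gamma\rceil$ such layers and a final factor at most one. ∎

**Lemma 2.** *Let $\phi:\mathbb R^k\to\mathbb R$ be an MLP of depth $t$, width $w$ and parameters in $[-1,1]$, and let $A\in[-1,1]^{k\times D}$. Then $x\mapsto\phi(Ax)$ lies in $\mathcal C(M,L,2\max(w,2k+2)+1,2,1,1)$ for every $M\ge\lceil(t+D)/L\rceil$.*

*Proof.* First build a network without shortcuts. Set $x_l=0$ for $l>D$. After layer $j\le D$, row $i$ holds
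$$\sigma(\pm x_{i+j})\quad\text{and}\quad\sigma\Big(\pm\sum_{l\le j}A_{hl}x_{i+l-1}\Big),\quad1\le h\le k.$$
Each update uses a filter of size two with entries in $[-1,1]$. After $D$ layers the first row holds $\sigma(\pm Ax)$. Apply $\phi$ with filters of size one and read the first row.

Now cut the $t+D$ layers into groups of at most $L$. The residual stream is $(x,Z^+,Z^-)$, where $U=Z^+-Z^-\ge0$ is the current state. Initially $U=0$, and the first block reads $x$. Each block computes the next state $U'\ge0$, carries $U$ along, and adds $(0,U',U)$ to the stream. The new difference is $U'$. Any remaining blocks are zero. ∎

**Definition 5.** A polynomially bounded function $F:\mathbb R^k\to\mathbb R$ is *accessible* if the following holds for every constant $c$. For each integer $1\le Q\le\nu^c$, there is an affordable map $\widehat F:\mathbb Z^k\cap[-\nu^c,\nu^c]^k\to\mathbb Z$ with
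$$|\widehat F(m)-QF(m/Q)|<1.$$
The implied constants may depend on $c$.

## B Proof of Theorem 2

**Step 1: A smooth surrogate.** By Stein's extension theorem and a cutoff, we may assume that $f$ is defined on $\mathbb R^D$, is supported in a fixed cube and has norm $O(1)$. The following lemma is proved in Appendix E.3.

**Lemma 3.** *Let $f$ be supported in a fixed bounded set, with $\|f\|_{W^{\alpha,p}(\mathbb R^D)}=O(1)$. There is an accessible $F\in C^3(\mathbb R^D)$, with polynomially bounded $C^3$ norm, such that*
$$\|F-f\|_{W^{k,p}(\mathbb R^D)}\le Cn^{-(\alpha-k)/D},\qquad k=0,1,2.$$
*For fixed $f$, also $\|F-f\|_{W^{2,1}}\to0$ as $n\to\infty$.*

Apply $\|u(\cdot+h)-u\|_p\le\min(2\|u\|_p,|h|\|\nabla u\|_p)$ to $F-f$ and to its gradient. Splitting the seminorm of Definition 1 at $|h|=n^{-1/D}$ gives
$$\|F-f\|_{W^{s,p}}\le C_sn^{-(\alpha-s)/D},\qquad0\le s\le2.\tag{2}$$

**Step 2: Folding.** The main lemma is proved in Appendix E.4.

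**Lemma 4.** *Let $\Omega$ be a fixed bounded open cube. Let $F\in C^3(\mathbb R^D)$ be accessible, with $\Lambda=1+\|F\|_{C^3}$ polynomially bounded, and let $q\ge16$ be a polynomially bounded integer. There is an affordable $\widetilde f:\overline\Omega\to\mathbb R$ such that:*

*(a) $\|\widetilde f-F\|_{W^{s,p}(\Omega)}\le C_s\Lambda q^{-\frac32\min(1,2-s)}$ for every admissible $s$;*

*(b) $|\mathrm{HTV}(\widetilde f;E)-\mathrm{HTV}(F;E)|\le C\Lambda q^{-1/2}$ whenever $E\subset\Omega$ is open and $\partial E$ meets $O(q^{D-1})$ of the cells $q^{-1}(m+[-\frac12,\frac12]^D)$, $m\in\mathbb Z^D$;*

*(c) $\widetilde f(x)=0$ whenever $F$ vanishes on $x+[-4/q,4/q]^D$.*

Apply it on $\Omega=(0,1)^D$ with a polynomially bounded $q$ so large that
$$\Lambda q^{-\min(1/2,\,2-\bar s)}\le n^{-\alpha}.\tag{3}$$

**Step 3: Network implementation.** By Lemma 1, and Lemma 2 with $A=I$, the function $\widetilde f$ is realized by a ConvResNet with parameters in $[-1,1]$. It has $O(T/L)=O(\widetilde M)$ blocks and $O(\widetilde J)$ channels.

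**Step 4: Error estimation.** Part (i) follows from (2), (3) and Lemma 4(a).

The boundary of a convex subset of the cube meets $O(q^{D-1})$ cells, uniformly in the subset. Lemma 4(b) therefore gives
$$|\mathrm{HTV}(\widetilde f;E)-\mathrm{HTV}(f;E)|\le Cn^{-\alpha}+C\|F-f\|_{W^{2,1}(\Omega)}.$$
Both claims of (ii) now follow from Lemma 3. ∎

## C Proof of Theorem 3

**(a)** We adapt the usual entropy comparison; see Nagler (2026) for the uniform norm.

*Covering the networks.* Put $T=ML$. After padding with zero filters and identity layers, every network has $T$ convolutional layers, $J$ channels and filter size $D$. It then has $O(TJ^2)$ parameters.

Let $\beta=4DJ\kappa$. By induction, on the unit cube all features after $t$ layers are bounded by $\beta^t$. They change by at most $t\beta^t\delta$ when each parameter changes by at most $\delta$. The same holds for the output with $t=T+1$. Rounding the parameters gives, for the covering number in the uniform norm,
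$$\log\mathcal N(\epsilon)\le CTJ^2\big(T\log(J\kappa)+\log(1/\epsilon)\big),\qquad0<\epsilon<1.\tag{4}$$

*A weak norm.* Choose $\psi\in C_c^\infty((0,1)^D)$ with $\|\psi\|_2=1$, orthogonal to all affine functions. For $m\in\{0,\dots,N-1\}^D$ put
$$\ell_m(e)=\int e\big((y+m)/N\big)\psi(y)\,dy,\qquad \|e\|_{(N)}=N^{-D}\sum_m|\ell_m(e)|.$$
Clearly $\|e\|_{(N)}\le\|e\|_\infty$. By the integer or fractional Poincaré inequality and scaling, $|\ell_m(e)|$ is at most $CN^{-s+D/p}$ times the seminorm of order $s$ of $e$ on the $m$-th cell. (For $s=0$ this means the $L^p$ norm.) Hölder's inequality gives
$$\|e\|_{(N)}\le CN^{-s}\|e\|_{W^{s,p}}.\tag{5}$$

*Packing.* For small $c_0$, all functions $f_\xi=c_0N^{-\alpha}\sum_m\xi_m\psi(N\cdot-m)$ with $\xi_m\in\{0,1\}$ satisfy Assumption 1. For $N^D\ge8$, the Varshamov–Gilbert bound supplies at least $2^{N^D/8}$ words $\xi$ at mutual Hamming distance at least $N^D/8$. For these words $\|f_\xi-f_{\xi'}\|_{(N)}\ge c_0N^{-\alpha}/8$.

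Suppose that each $f_\xi$ is within $c_1N^{s-\alpha}$ of a network $g_\xi$ in $W^{s,p}$. If $c_1$ is small, (5) yields $\|g_\xi-g_{\xi'}\|_\infty\ge c_0N^{-\alpha}/16$. By (4),
$$N^D\le CTJ^2\big(T\log(J\kappa)+\log N\big).$$
With $N=\lceil(AT^2J^2\log_2(J\kappa))^{1/D}\rceil$ this implies $A\le C(1+\log A)$, which fails for a large constant $A$. This proves (a).

**(b)** A CPwL function that is not affine has a nonzero gradient jump across some facet. Its Hessian then has a singular part, which excludes $s=2$. Its gradient is discontinuous, which excludes $p=\infty$, $s>1$.

In the remaining cases, $[\nabla g]_{s-1,p}^p$ is at least a positive multiple of $\iint|x-y|^{-D-(s-1)p}\,dx\,dy$, taken over two adjacent half-balls. This integral diverges when $(s-1)p\ge1$. ∎

## D Proofs of Theorems 4 and 5

We use the following closure properties, proved in Appendix E.5.

**Lemma 5.** *Every fixed function in $C_c^\infty$ is accessible. Sums and products of boundedly many accessible functions are accessible. If $F$ and the components of $\Phi$ are accessible and $\operatorname{Lip}F$ is polynomially bounded, then $F\circ\Phi$ is accessible.*

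Let $f_i=(f\rho_i)\circ\varphi_i^{-1}$, extended by zero. Let $F_i$ be its surrogate from Lemma 3 in dimension $d$.

### D.1 Proof of Theorem 4

**Step 1: Approximation in a chart.** Let $O_i=\varphi_i(\widetilde U_i)$. Choose $\chi_i\in C_c^\infty(O_i)$ equal to one on $\varphi_i(\operatorname{supp}\rho_i)$. Then $\chi_iF_i$ is accessible, and $\chi_iF_i-f_i=\chi_i(F_i-f_i)$ obeys the bounds of Lemma 3.

Apply Lemma 4 to $\chi_iF_i$ on $(0,1)^d$, with $q$ satisfying (3) and exceeding a large constant. By parts (a) and (c), we obtain an affordable $g_i$ on $[0,1]^d$, supported in $O_i$, with
$$\|g_i-f_i\|_{W^{s,p}}\le C_sn^{-(\alpha-s)/d}.\tag{6}$$
Extend $g_i$ to $\mathbb R^d$ by clipping its arguments to $[0,1]$. Let $R=\max_i\|g_i\|_\infty$, which is polynomially bounded.

**Step 2: Exact chart determination.** The function $\delta_i(x)=\max_j(|x-c_i|^2-|x-c_j|^2)$ is a maximum of affine functions. On $\mathcal M$,
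$$|x-c_i|^2-r^2/4\le\delta_i(x)\le|x-c_i|^2.$$
Hence $t_i=2r^{-2}\sigma(\delta_i-r^2/4)$ vanishes on $\widetilde U_i$ and is at least one on $\mathcal M\setminus U_i$. Also, $g_i\circ\varphi_i$ vanishes on $U_i\setminus\widetilde U_i$. It follows that
$$\widetilde f:=\sum_i\big[\sigma(g_i\circ\varphi_i-Rt_i)-\sigma(-g_i\circ\varphi_i-Rt_i)\big]=\sum_i\mathbf 1_{U_i}\,g_i\circ\varphi_i\quad\text{on }\mathcal M.$$

This network depends on $x$ through boundedly many affine forms with coefficients $O(D)$. It therefore equals $\phi(Ax)$, where $A$ has boundedly many rows and entries in $[-1,1]$, and $\phi$ has depth $O(T)$, width $O(J)$ and gain $DJ^{O(T)}$. Lemmas 1 and 2 give the stated architecture.

**Step 3: Error analysis.** We have $\widetilde f-f=\sum_j\mathbf 1_{U_j}(g_j-f_j)\circ\varphi_j$. Each $g_j-f_j$ is supported in the compact subset $\overline{O_j}$ of $\varphi_j(U_j)$. Smooth changes of variables and multiplication by smooth cutoffs are bounded on $W^{s,p}$ for functions with a fixed compact support. The upper bound thus follows from (6).

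For the lower bound, choose a closed cube in some $\varphi_i(U_i)$ on which $\rho_i\circ\varphi_i^{-1}>0$. The $W^{s,p}$ norm of $e\circ\varphi_i^{-1}$ on this cube is at most $C\|e\|_{W^{s,p}(\mathcal M)}$. Place the bumps of Appendix C in this cube and pull them back to $\mathcal M$. Since (4) also holds on $[-B,B]^D$, the same argument applies with $N^d$ bumps. ∎

### D.2 Proof of Theorem 5

Choose $\zeta_i\in C_c^\infty(\Pi^{-1}(U_i))$ equal to one on the compact set $\overline{\mathcal T}\cap\Pi^{-1}(\operatorname{supp}\rho_i)$. Choose $\Phi_i\in C_c^\infty(\mathbb R^D;\mathbb R^d)$ equal to $\varphi_i\circ\Pi$ near $\operatorname{supp}\zeta_i$. Put
$$f^\sharp=\sum_i\zeta_i\,(f_i\circ\Phi_i),\qquad F=\sum_i\zeta_i\,(F_i\circ\Phi_i).$$
Then $f^\sharp=f\circ\Pi$ on $\mathcal T$. The function $F$ has polynomially bounded $C^3$ norm and is accessible by Lemma 5.

Near $\operatorname{supp}\zeta_i$, the map $\Phi_i$ is a submersion, and so is locally a coordinate projection after a smooth change of variables. Consequently $u\mapsto\zeta_i(u\circ\Phi_i)$ is bounded from $W^{k,p}(\mathbb R^d)$ to $W^{k,p}(\mathbb R^D)$. This gives
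$$\|F-f^\sharp\|_{W^{k,p}(\mathbb R^D)}\le Cn^{-(\alpha-k)/d},\qquad k=0,1,2.$$
Fractional orders follow as in (2).

Apply Lemma 4 to $F$ on a cube containing $\overline{\mathcal T}$, with $q$ as in (3). The boundary $\partial\mathcal T$ is a compact smooth hypersurface, so part (b) applies to $E=\mathcal T$. Steps 3 and 4 of Appendix B complete the proof. ∎

## E Supporting Lemmas and Their Proofs

### E.1 Exact arithmetic

Let $S$ be the piecewise linear interpolant of $y^2/2$ at the integers. It is convex and satisfies
$$0\le S(y)-y^2/2\le\tfrac18,\qquad|S'(y)-y|\le\tfrac12\quad\text{a.e.}\tag{7}$$

Call a function *semialgebraic* if its graph is defined by a first-order formula in polynomial inequalities with integer coefficients. By the Tarski–Seidenberg theorem, every such formula is equivalent to one without quantifiers.

**Lemma 6.** *The following maps are affordable when their inputs and outputs are polynomially bounded:*

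*(a) $(a,y)\mapsto ay$ for $a\in\mathbb Z$ and $y\in\mathbb R$;*

*(b) $y\mapsto\operatorname{dist}(y,\mathbb Z)$ and $y\mapsto S(y)$ for $y\in\mathbb R$;*

*(c) $a\mapsto\lfloor\phi(a)\rfloor$ for integer vectors $a$, where $\phi$ is a fixed semialgebraic function.*

*Proof.* Let $b=\lceil\sqrt J\rceil\ge2$. Choose $k=O(\lambda)$ such that all inputs and outputs have absolute value less than $b^k/4$.

(a) By splitting signs we may assume $a,y\ge0$. For $i=k-1,\dots,0$, suppose the current remainder of $a$ is $a'<b^{i+1}$. For $1\le j<b$ compute
$$e_j=\sigma(a'-jb^i+1)-\sigma(a'-jb^i)=\mathbf 1\{a'\ge jb^i\},\qquad e_jy=\sigma\big(y-b^k(1-e_j)\big).$$
Add $b^i\sum_je_jy$ to an accumulator and subtract $b^i\sum_je_j$ from $a'$. The final accumulator is $ay$. The width is $O(b)$, the depth is $O(k)$, and the parameters have size $b^{O(k)}$.

(b) This is the sawtooth construction of Yarotsky (2017) in base $b$. Let $\tau_j=\operatorname{dist}(\cdot,b^j\mathbb Z)$, and let $S_j$ interpolate $y^2/2$ on $b^j\mathbb Z$. On our range, $\tau_k(y)=|y|$ and $S_k(y)=b^k|y|/2$.

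Both $\tau_{j-1}$ and $S_{j-1}-S_j$ are even and $b^j$-periodic. They are therefore CPwL functions of $\tau_j$ with at most $b$ pieces. So $O(k)$ layers of width $O(b)$, with parameters of size $b^{O(k)}$, compute $\tau_0$ and $S_0=S$.

(c) The condition $z\le\phi(a)$ is a Boolean combination of sign conditions on finitely many fixed integer polynomials in $(z,a)$. For integer arguments, (a) evaluates these polynomials, and $\sigma(u)-\sigma(u-1)$ tests whether an integer $u$ is positive. The condition is thus decided with width $O(b)$ and depth $O(k)$.

Start from $z=-\lfloor b^k/2\rfloor$. For $i=k-1,\dots,0$ update
$$z\leftarrow z+b^i\sum_{j=1}^{b-1}\mathbf 1\{z+jb^i\le\phi(a)\}.$$
After this update $z\le\lfloor\phi(a)\rfloor<z+b^i$, so the final value is correct. The width is $O(b^2)=O(J)$, the depth is $O(k^2)$, and the gain is $b^{O(k^3)}=J^{O(T)}$. ∎

In particular, integer division with remainder is affordable.

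**Remark 1.** In Definition 5 it suffices to achieve error at most $E$, where $E\ge1$ is a polynomially bounded integer independent of $c$ and $Q$. Indeed, use precision $3EQ$ at the point $3Em$, divide by $3E$, and round to the nearest integer. The resulting error is at most $1/3+1/2<1$.

### E.2 Storing integers

The next proof combines bit extraction (Bartlett et al., 1998), digit expansions with gaps (Siegelmann and Sontag, 1995; Ou et al., 2024; Nagler, 2026), and two-level directories (Jacobson, 1989).

**Lemma 7.** *Let $a_0,\dots,a_{m-1}$ be polynomially bounded integers with $\sum_i\log_2(2+|a_i|)=O(n)$. Then $i\mapsto a_i$ is affordable.*

*Proof.* We may assume $a_i\ge0$. Let $b=2^{\lfloor\log_2J\rfloor}$. Choose an integer $k=\Theta(\lambda)$ such that $w=k\log_2b=\Theta(\log\nu)$ satisfies $w\ge2$ and $a_i<2^w$. A *word* is an integer in $[0,2^w)$, written with $k$ digits in base $b$.

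*A table of $O(n/w)$ words is affordable.* Group the words into pages of $h=\lceil T/k\rceil$ words. There are $O(TJ^2)$ pages, each with $hk=O(T)$ digits. Encode a page with digits $\xi_1,\xi_2,\dots$ as
$$\theta=\sum_t2\xi_t(2b)^{-t}\in[0,1).$$
From the index of a word, Lemma 6 computes its digit offset $t_0$ and its page address $(\rho,u,v)$, where $0\le\rho\le CT$ and $0\le u,v<J$.

Form the indicators $e_{u'}=\sigma(1-|u-u'|)$ and $e'_{v'}=\sigma(1-|v-v'|)$. In successive stages $\rho'=0,1,\dots$ accumulate
$$\sum_{v'}\sigma\Big(\sum_{u'}\theta_{\rho',u',v'}e_{u'}-(1-e'_{v'})-|\rho-\rho'|\Big).$$
The total is the required code $\theta=\theta_{\rho,u,v}$. Since $2b\theta\in[2\xi_1,2\xi_1+1)$, its first digit is
$$\xi_1=\sum_{j=1}^{b-1}\big[\sigma(2b\theta-2j+1)-\sigma(2b\theta-2j)\big],$$
and $2b\theta-2\xi_1$ encodes the remaining digits.

Let $\theta^{(t)}$ be the code after $t$ such shifts. Accumulate $\sum_{0\le t<hk}\sigma(\theta^{(t)}-|t_0-t|)=\theta^{(t_0)}$. Then $k$ more shifts and Horner's rule produce the word. The counters $\rho-\rho'$ and $t_0-t$ are updated by subtracting one. All these $O(T)$ layers therefore have width $O(J)$ and parameters of size $J^{O(1)}$.

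*Substrings can be read.* Store any string of $O(n)$ bits as a table of words. A substring of length $O(w)$, specified by its position and length, lies in boundedly many consecutive words. It is extracted by division with remainder by powers of two. These powers are products of boundedly many entries of a table containing $2^0,\dots,2^{w-1}$, which fits because $w^2=O(n)$.

*Variable lengths.* Let $l_i\in[1,w]$ be the binary length of $a_i$. Encode $l_i$ by the prefix-free Elias gamma code, of length at most $2\log_2l_i+1$. Put $v=\lceil\log_2w\rceil$ and split the indices into consecutive groups of size $v$.

The *record* of a group lists its length codes and then its binary expansions. Each record has $O(vw)$ bits, and the concatenation of all records has $O(n)$ bits. To locate records, store in fields of fixed length:

- the starting position of every $w$-th record, using $O(w)$ bits each;
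- the distance from each record to the latest such position, using $O(v)$ bits each.

These directories have $O(m+w)=O(n)$ bits.

The $v(2v+1)$ bits at the start of a record contain all its length codes; we pad the end of the string with zeros if needed. Together with $i\bmod v$, they determine the offset and length of $a_i$. Tabulate this dependence. The table has $v2^{v(2v+1)}=O(n/w)$ entries of $O(w)$ bits, since $v=O(\log\log(4\nu))$. Boundedly many reads and arithmetic operations now recover $a_i$. ∎

### E.3 Proof of Lemma 3

**Spline approximation.** Let $\mathsf B$ be the tensor-product cardinal B-spline of order $r=\alpha+3$. It is $C^3$, semialgebraic and supported in $[0,r]^D$. We use three standard facts (de Boor, 2001):

- the spaces $V_\ell$ spanned by $\mathsf B(2^\ell\cdot-m)$, $m\in\mathbb Z^D$, are nested;
- they reproduce polynomials of degree less than $r$;
- the translates that do not vanish on a grid cell are linearly independent there.

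By the last fact there is a bounded $\widetilde{\mathsf B}$, supported in $[0,1]^D$, with $\int\widetilde{\mathsf B}\,\mathsf B(\cdot-m)=\delta_{m0}$. Then
$$P_\ell u=\sum_m2^{\ell D}\big\langle u,\widetilde{\mathsf B}(2^\ell\cdot-m)\big\rangle\,\mathsf B(2^\ell\cdot-m)$$
is a local projector onto $V_\ell$. On each cell, its derivatives of order $k$ are bounded in $L^p$ by $C2^{k\ell}$ times the $L^p$ norm of $u$ on a fixed dilate of the cell. The Bramble–Hilbert lemma gives
$$\|u-P_\ell u\|_{W^{k,p}}\le C2^{-\ell(a-k)}\|u\|_{W^{a,p}},\qquad 0\le k\le2\le a\le r,\tag{8}$$
for integers $k,a$.

Put $h_0=P_0f$ and $h_\ell=P_\ell f-P_{\ell-1}f$. The coefficients $c_{\ell,m}$ of $h_\ell\in V_\ell$ vanish outside a box of $\Theta(2^{\ell D})$ indices. By duality with $\widetilde{\mathsf B}$ and (8),
$$\sum_m|c_{\ell,m}|\le C2^{\ell D}\|h_\ell\|_1\le C2^{\ell(D-\alpha)}.\tag{9}$$

**Quantization.** Let $\ell_*=\lfloor D^{-1}\log_2n\rfloor$ and $N=2^{\ell_*}$. For $0\le\ell\le\ell_*$, write $j=\ell_*-\ell$ and $\delta_\ell=N^{-\alpha}2^{-j}$. Round $c_{\ell,m}/\delta_\ell$ toward zero to an integer $a_{\ell,m}$, and set
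$$F=\sum_{\ell\le\ell_*}\delta_\ell\sum_ma_{\ell,m}\mathsf B(2^\ell\cdot-m).$$
Then $\|F-P_{\ell_*}f\|_{W^{k,\infty}}\le C\sum_\ell2^{k\ell}\delta_\ell\le CN^{k-\alpha}$. The supports are uniformly bounded, so (8) gives the stated errors. By (9), the integers $a_{\ell,m}$ and the norm $\|F\|_{C^3}$ are polynomially bounded.

Convergence in $W^{2,1}$ needs proof only for $\alpha=2$. Use (8) with $p=1$ and $a=2,3$, together with the density of smooth functions in $W^{2,1}$. This gives $P_\ell f\to f$ in $W^{2,1}$ and $\epsilon_\ell:=4^\ell\|h_\ell\|_1\to0$. Rounding changes each coefficient by at most $\min(\delta_\ell,|c_{\ell,m}|)$. Hence
$$\|F-P_{\ell_*}f\|_{W^{2,1}}\le C\sum_{j\le\ell_*}\min(8^{-j},\epsilon_{\ell_*-j})\to0.$$

**Accessibility.** By (9), the mean of $|a_{\ell,m}|$ over its box is at most $C2^{(\alpha+1)j}$. Jensen's inequality gives
$$\sum_m\log_2(2+|a_{\ell,m}|)\le C2^{\ell D}(j+1)\le C2^{-j/2}n,$$
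where the sum runs over the box. Assign to level $\ell$ the budget
$$(T_j,J_j)=\begin{cases}\big(\lceil2^{-j/4}T+\sqrt T\rceil,\ J\big),&T\ge J,\\ \big(T,\ \lceil2^{-j/4}J+\sqrt J\rceil\big),&T<J.\end{cases}$$
Then $T_jJ_j\ge\sqrt\nu$ and $T_j^2J_j^2\log_2J_j\ge2^{-j/2}n/2$. Lemmas 6 and 7 therefore apply to this level within its budget, with constants independent of $j$.

At a point $z/Q$ with $z\in\mathbb Z^D$, only the indices $m\in\lfloor2^\ell z/Q\rfloor-\{0,\dots,r-1\}^D$ contribute. For each of them, retrieve $a_{\ell,m}$ by Lemma 7, sending indices outside the box to a zero entry. Then compute
$$\big\lfloor Q\delta_\ell a_{\ell,m}\mathsf B(2^\ell z/Q-m)\big\rfloor$$
by Lemma 6(c), with $Q$, $2^\ell$ and $1/\delta_\ell$ as additional integer inputs. The sum over all indices and levels is within $r^D(\ell_*+1)$ of $QF(z/Q)$.

Normalize each level's network by Lemma 1. If $T\ge J$, place the networks in series, carrying the input and the running sum. Since $\ell_*=O(\log T)$, the depth is $O(\sum_jT_j)=O(T)$. If $T<J$, place them in parallel; the width is $O(\sum_jJ_j)=O(J)$ for the same reason. Remark 1 finishes the proof. ∎

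### E.4 Proof of Lemma 4

We need one elementary estimate. Let $I$ be an open or closed box with sides at most one. If $e$ is Lipschitz near $I$ and $\nabla^2e$ is a measure there, then
$$\|\nabla^2e(I)\|_*\le C\|\nabla e\|_\infty.\tag{10}$$
To see this, take smooth cutoffs $0\le\chi_k\le1$ converging pointwise to $\mathbf 1_I$, with $\int|\nabla\chi_k|\le C$. Then pass to the limit in $\int\chi_k\,d\nabla^2e=-\int\nabla e\,\nabla\chi_k^\top$.

**Step 1: Local models.** Put $G(y)=q^3F(y/q)$. Its second derivatives are bounded by $\Lambda q$ and its third derivatives by $\Lambda$. Accessibility with $Q=q^3$ gives affordable integers $\widehat G(m)$ with $|\widehat G(m)-G(m)|<1$ on a large lattice box around $q\overline\Omega$.

For a lattice point $m$, define a vector $a_m$ and a symmetric integer matrix $A_m$ by
$$(a_m)_i=\tfrac12\big(\widehat G(m+e_i)-\widehat G(m-e_i)\big),$$
$$(A_m)_{ij}=\widehat G(m+e_i+e_j)-\widehat G(m+e_i)-\widehat G(m+e_j)+\widehat G(m).$$
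Write $z=y-m$. By Taylor's theorem,
$$\big\|\widehat G(m)+a_m^\top z+\tfrac12z^\top A_mz-G\big\|_{C^2(\{|z|_\infty\le2\})}\le C\Lambda,\qquad\|A_m\|_*\le C\Lambda q.\tag{11}$$

Let $R_{m,\pm}=\lfloor qA_{m,\pm}^{1/2}\rfloor$, rounded entrywise, and define convex CPwL functions
$$\Psi_{m,\pm}(y)=q^{-2}\sum_{i=1}^DS\big((R_{m,\pm}z)_i\big).$$
We have $\|q^{-1}R_{m,\pm}-A_{m,\pm}^{1/2}\|\le C/q$ and $\|A_{m,\pm}^{1/2}\|\le C\sqrt{\Lambda q}$. Together with (7), this gives
$$\big\|\Psi_{m,\pm}-\tfrac12z^\top A_{m,\pm}z\big\|_{W^{1,\infty}(\{|z|_\infty\le2\})}\le C\Lambda.\tag{12}$$
Consequently, for some constant $C_0\ge1$, the function
$$u_m=\widehat G(m)+a_m^\top z+\Psi_{m,+}-\Psi_{m,-}$$
is within $C_0\Lambda$ of $G$ in $W^{1,\infty}(\{|z|_\infty\le2\})$.

**Step 2: Joining by a maximum.** Let $\eta=q^{-1/2}\le\frac14$ and $\mu=2C_0\Lambda\sqrt q$. Put
$$I_m=m+[-\tfrac12,\tfrac12]^D,\qquad I_m^+=m+[-\tfrac12-\eta,\tfrac12+\eta]^D,\qquad\omega_m(y)=\sum_i\sigma\big(|y_i-m_i|-\tfrac12\big).$$
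Define
$$v_m=u_m-\mu\omega_m,\qquad g(y)=\max_{|y-m|_\infty\le2}v_m(y),\qquad\widetilde f(x)=q^{-3}g(qx).$$

Every $y$ lies in some $I_m$, where $\omega_m=0$. Hence $|g-G|\le C_0\Lambda$. If $|y-m|_\infty\le2$ and $y\notin I_m^+$, then $\omega_m(y)>\eta$, so $v_m(y)<G(y)-C_0\Lambda$. Thus
$$m\text{ attains the maximum at }y\quad\Longrightarrow\quad y\in I_m^+.\tag{13}$$

Near any point $y_0$, the function $g$ is therefore the maximum of the fixed finite family $\{v_m:|y_0-m|_\infty\le1\}$. It is CPwL, and almost everywhere its gradient is that of a maximizing $v_m$. It follows that
$$\|\nabla(g-G)\|_\infty\le C\mu,\qquad\|\widetilde f-F\|_{W^{1,\infty}}\le C\Lambda q^{-3/2}.\tag{14}$$

Under the hypothesis of (c), all samples $\widehat G$ that enter $g(qx)$ are integers of absolute value less than one, and so vanish. Then $g(qx)=\max_m(-\mu\omega_m(qx))=0$. This proves (c).

**Step 3: Curvature.** We use a piecewise linear form of Kato's inequality. Take a common polyhedral subdivision for all the functions involved. At a relative interior point $y$ of a facet, choose a maximizing index $m$. The function $g-v_m$ has a local minimum at $y$, so the jump of the normal derivative of $g$ is at least that of $v_m$. Since $\Psi_{m,+}$ is convex, (13) yields the inequality of measures
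$$(\Delta g)_-\le\sum_m\mathbf 1_{I_m^+}\,\Delta(\Psi_{m,-}+\mu\omega_m).\tag{15}$$

Fix a cell $I_k$. By (10) and (12), the $m$-th measure on the right gives $I_k$ a mass of at most
$$|I_k\cap I_m^+|\operatorname{tr}A_{m,-}+C\mu.$$
Only $3^D$ indices contribute. For $m\ne k$ the volume is at most $\eta$, and $\eta\operatorname{tr}A_{m,-}\le C\Lambda\sqrt q\le C\mu$. Hence
$$(\Delta g)_-(I_k)\le\operatorname{tr}A_{k,-}+C\mu.$$

By (10), (11) and (14), both $\nabla^2g(I_k)$ and $\nabla^2g(\operatorname{int}I_k)$ are within $C\mu$ of $A_k$. Using (1), we conclude that
$$\mathrm{HTV}(g;I_k)=\Delta g(I_k)+2(\Delta g)_-(I_k)\le\operatorname{tr}A_k+2\operatorname{tr}A_{k,-}+C\mu=\|A_k\|_*+C\mu,$$
$$\mathrm{HTV}(g;\operatorname{int}I_k)\ge\|\nabla^2g(\operatorname{int}I_k)\|_*\ge\|A_k\|_*-C\mu.$$
Also $|\mathrm{HTV}(G;I_k)-\|A_k\|_*|\le C\Lambda$ by (11).

Returning to the variable $x$ multiplies these masses by $q^{-D-1}$. Sum the upper bound over closed cells and the lower bound over open cells. The $O(q^D)$ cells inside $E$ contribute an error $C\mu/q\le C\Lambda q^{-1/2}$. Each cell meeting $\partial E$ has mass at most $C\Lambda q^{-D}$ for both functions, so these cells contribute $C\Lambda/q$. This proves (b).

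**Step 4: Fractional norms.** For $s\le1$, part (a) follows from (14). Now let $s=1+\theta$ with $0<\theta p<1$. Put $u=\nabla(\widetilde f-F)$ and $\epsilon=\Lambda q^{-3/2}$.

By (14), $\|u\|_\infty\le C\epsilon$. By (b), the total variation of $u$ on $\Omega$ is at most $C\Lambda$. The translation estimate for functions of bounded variation on a convex set gives
$$\int_{\Omega\cap(\Omega-h)}|u(x+h)-u(x)|^p\,dx\le C\epsilon^{p-1}\min(\epsilon,\Lambda|h|).$$
Integrate against $|h|^{-D-\theta p}\,dh$ and split at $|h|=\epsilon/\Lambda$. The integral converges at zero because $\theta p<1$. We obtain
$$[u]_{\theta,p}\le C_s\epsilon^{1-\theta}\Lambda^\theta=C_s\Lambda q^{-\frac32(2-s)},$$
which proves (a).

**Step 5: Exact implementation.** The pair $(A_+^{1/2},A_-^{1/2})$ is the unique pair $(X,Y)$ of positive semidefinite matrices with $X^2-Y^2=A$ and $XY=0$. It is thus a semialgebraic function of $A$. By Lemma 6(c), the integer data $\widehat G(m)$, $2a_m$ and $R_{m,\pm}$ are affordable functions of $m$.

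By Lemma 6(a) and (b), $(m,y)\mapsto v_m(y)$ is then affordable for integer $m$ and real $y$. Let $V(m,y)$ be the corresponding MLP. Let $R_0=J^{O(T)}$ bound $|g|$ and $|V|$ on the relevant boxes, including noninteger $m$.

We treat residue classes of cells separately, as in Yarotsky (2018). For $c\in\{0,\dots,7\}^D$ define
$$m_c(y)_i=y_i+2-\operatorname{dist}(y_i-c_i+2,8\mathbb Z),\qquad t_c(y)=\sum_i\sigma\big(\operatorname{dist}(y_i-c_i,8\mathbb Z)-1\big).$$
Both maps are affordable by Lemma 6(b). We claim that
$$g(y)=\max_c\big[V(m_c(y),y)-2R_0t_c(y)\big].$$

If $t_c(y)>1$, the $c$-th term is at most $-R_0\le g(y)$. If $t_c(y)\le1$, there is $m\in c+8\mathbb Z^D$ with $|y-m|_\infty\le2$. In that case $m_c(y)=m$, and the term is at most $v_m(y)\le g(y)$. Finally, by (13), the class of a maximizing index has $t_c(y)=0$, and its term equals $g(y)$. This proves the claim, so $\widetilde f$ is affordable. ∎

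### E.5 Proof of Lemma 5

Let $\chi\in C_c^\infty(\mathbb R^k)$ and a constant $c$ be given. Apply Lemma 3 with $p=\infty$, an integer $\alpha\ge\max(2,ck)$, and $J$ multiplied by a sufficiently large constant. The resulting surrogate is uniformly within $\nu^{-c}$ of $\chi$. Its integer evaluator therefore approximates $Q\chi(m/Q)$ within $2$ for every $Q\le\nu^c$.

For sums, add the evaluators. For a product, use $\lfloor\widehat F_1\widehat F_2/Q\rfloor$, whose error is at most $\|F_1\|_\infty+\|F_2\|_\infty+2$. For a composition, use $\widehat F(\widehat\Phi(m))$. Its inner argument is polynomially bounded, and its error is at most $1+C\operatorname{Lip}F$. Remark 1 applies in each case. ∎
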